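# Convex Corrections and a Monotone Algorithm for Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns two-person zero-sum discounted stochastic games with finitely many states and alternatives. We ask how steep a convex function must be added to a component of Shapley's operator to make it convex. For discount factor $\beta$ and at most $n$ alternatives per player in each state, the Lipschitz constant needed in the worst case is $\beta\,2^{\Theta(n)}$. The upper bound comes from an explicit sum of trace norms and is independent of the number of states. The lower bound holds with two states. We then give an algorithm that avoids this exponential cost by solving one linear program per iteration, besides the usual matrix games. Its iterates are guaranteed payoffs that increase monotonically and converge quadratically, with a constant depending on the game and with no nondegeneracy assumption.

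## 1. Introduction

A stochastic game is a collection of matrix games, one for each state, in which the choices of the players determine both a payment and the distribution of the next state. Shapley (Ref. 1) showed that the discounted value $V^*$ is the fixed point of an operator $T$ whose components are values of matrix games.

Rao, Chandrasekaran, and Nair (Ref. 2) described two algorithms for finding $V^*$. Algorithm I, adapted from Hoffman and Karp (Ref. 3), fixes the strategy of one player at each iteration. It is monotone, and in their experiment it gained about one digit per iteration. Algorithm II, the method of Pollatschek and Avi-Itzhak (Ref. 4), fixes both strategies. It gained digits much faster, and Ref. 2 asserts that it satisfies

$$V^{(0)}\le T(V^{(0)})\le V^{(1)}\le T(V^{(1)})\le\cdots\le V^*. \tag{1}$$

This assertion is incorrect: Van der Wal (Ref. 5) showed that Algorithm II can cycle. The line search of Filar and Tolwinski (Ref. 6) can also fail, as shown by Badger, Huang, and Petrik (Ref. 7). Variants with geometric error bounds are given in Ref. 7 and by Winnicki and Srikant (Ref. 8).

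What the argument for (1) lacks is convexity of $T$, which holds in a maximizing Markovian decision process. This suggests two questions. How far is $T$ from being convex? And can one algorithm have both the property (1) and the speed observed for Algorithm II?

Regarding the first question, Bolte, Gaubert, and Vigeral (Ref. 9) observed that $T$ is semismooth. Nouiehed, Pang, and Razaviyayn (Ref. 10) proved that the value of a linear program is a difference of convex functions of its cost vector and right-hand side, the constraint matrix being fixed. In a stochastic game, the constraint matrix itself varies. Kong and Lewis (Ref. 11) measure nonconvexity along a segment by the least Lipschitz constant of a convex correction, and we apply the same measure on the whole space. Murty (Ref. 12) constructed parametric linear programs with exponentially many breakpoints. Their value functions are convex or concave, however, and need no steep correction.

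Section 3 gives a correction in closed form and proves that its exponential size is unavoidable, apart from the base of the exponential. Section 4 answers the second question affirmatively, and Section 5 compares the resulting algorithm with Algorithms I and II.

## 2. Discounted Games and Shapley's Operator

The states are $1,\dots,N$. In state $i$, Player I chooses $k\in\{1,\dots,K_i\}$ and Player II chooses $l\in\{1,\dots,L_i\}$. Player I then receives $q_i^{kl}$, and the next state is $j$ with probability $p_{ij}^{kl}$. The discount factor satisfies $0<\beta<1$. By adding a constant to the rewards, we arrange that $q_i^{kl}\ge0$. For $V\in\mathbb R^N$, define the matrices $G_i(V)$ and the operator $T$ by

$$G_i^{kl}(V)=q_i^{kl}+\beta\sum_jp_{ij}^{kl}V_j,\qquad T_i(V)=\operatorname{val}G_i(V).$$

Inequalities between vectors or matrices are entrywise, $\|\cdot\|$ denotes the largest absolute entry, and $\mathbf 1$ is a vector of ones.

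Let $U$ be an order-preserving operator with $U(W+c\mathbf 1)=U(W)+\beta c\mathbf 1$ for all real $c$; the operator $T$ is an example. Then $U$ is a contraction with factor $\beta$, and its fixed point $\bar W$ satisfies

$$W\le U(W)\ \Rightarrow\ U(W)\le\bar W,\qquad W\ge U(W)\ \Rightarrow\ U(W)\ge\bar W, \tag{2}$$

$$\|\bar W-W\|\le\|U(W)-W\|/(1-\beta). \tag{3}$$

Given $V$, Algorithm II takes optimal strategies $x_i,y_i$ in each $G_i(V)$ and moves to the fixed point of the affine operator $W\mapsto(x_i^{\top}G_i(W)y_i)_i$. If this operator always lay below $T$, then (1) would follow from (2). But then each $T_i$ would be a maximum of affine functions, and hence convex.

A *correction* of $T_i$ is a convex function $f$ on $\mathbb R^N$ such that $T_i+f$ is convex. Its *size* is its Lipschitz constant with respect to $\|\cdot\|$. If only one player influences the transitions out of state $i$, then $T_i$ is convex or concave, and size $\beta$ suffices.

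## 3. Convex Corrections

### 3.1. An Explicit Correction

Write $|\cdot|$ for the Euclidean norm of a vector or the cardinality of a set. Let $M=\sum_j\sigma_ju_jv_j^{\top}$ be a singular value decomposition in which only the positive $\sigma_j$ are retained. Put

$$\|M\|_*=\sum_j\sigma_j,\qquad M^\circ=\sum_ju_jv_j^{\top},\qquad [M]=(M^{\top}M)^{1/2}.$$

The trace norm $\|M\|_*$ is the maximum of $\langle Z,M\rangle=\operatorname{tr}Z^{\top}M$ over matrices $Z$ of spectral norm at most one. Hence

$$\Delta(M,M')=\|M'\|_*-\langle M^\circ,M'\rangle$$

is nonnegative and vanishes for $M'=M$.

For a payoff matrix $A$, let $A_{IJ}$ be the submatrix with nonempty row set $I$ and nonempty column set $J$. Let $\Pi$ be the orthogonal projection, in the appropriate dimension, that subtracts from a vector the mean of its entries. Define

$$h(A)=2\sum_{I,J}\Big(\sqrt{|I|}\,\|\Pi A_{IJ}\|_*+\sqrt{|J|}\,\|A_{IJ}\Pi\|_*\Big),$$

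$$D_{IJ}(A,B)=\sqrt{|I|}\,\Delta(\Pi A_{IJ},\Pi B_{IJ})+\sqrt{|J|}\,\Delta(A_{IJ}\Pi,B_{IJ}\Pi),$$

and $D=2\sum_{I,J}D_{IJ}$. For fixed $A$, the function $D(A,B)$ is $h(B)$ minus a linear function of $B$, and $D(A,A)=0$.

**Theorem 1.** The functions $h+\operatorname{val}$ and $h-\operatorname{val}$ are convex on the matrices of any fixed dimensions. If $x,y$ are any optimal strategies in $A$, then for every $B$ of the same dimensions,

$$|\operatorname{val}B-x^{\top}By|\le D(A,B). \tag{4}$$

If $K_i,L_i\le n$, then $V\mapsto h(G_i(V))$ is a correction of $T_i$ of size at most $4\beta n^24^n$.

**Proof.** Say that $A$ has *type* $(I,J)$ if it has optimal strategies $\bar x,\bar y$, vanishing outside $I$ and $J$ respectively, such that

$$A_{IJ}\bar y=(\operatorname{val}A)\mathbf 1,\qquad \bar x^{\top}A_{IJ}=(\operatorname{val}A)\mathbf 1^{\top}. \tag{5}$$

Here strategies are identified with their restrictions to $I$ and $J$. Every matrix has a type, given by the supports of any optimal pair. By compactness of the strategy sets, the matrices of a given type form a closed set.

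*(a) Two matrices of the same type.* Suppose that $A$ and $B$ have type $(I,J)$, and let $\bar x,\bar y$ be as in (5). We show that

$$|\operatorname{val}B-\bar x^{\top}B\bar y|\le D_{IJ}(A,B). \tag{6}$$

Put $M=\Pi A_{IJ}$ and $M'=\Pi B_{IJ}$, and let $M'=\sum_j\sigma_ju_jv_j^{\top}$ be a singular value decomposition. By (5), $M\bar y=0$, so $M^\circ\bar y=0$. Since $|\bar y|\le1$,

$$u_j^{\top}M^\circ v_j\le|M^\circ v_j|\le\sqrt{1-(\bar y^{\top}v_j)^2}\le1-\tfrac12(\bar y^{\top}v_j)^2.$$

Multiplying by $\sigma_j$ and summing gives

$$\Delta(M,M')\ge\tfrac12\,\bar y^{\top}[M']\bar y. \tag{7}$$

Let $C=B_{IJ}-(\operatorname{val}B)\mathbf 1\mathbf 1^{\top}$, so that $\Pi C=M'$. Since $B$ has type $(I,J)$, every vector $c$ in the range of $C$ is orthogonal to a probability vector. It therefore has a nonnegative entry and a nonpositive entry. One of these can be dropped without decreasing the absolute value of the sum of the entries, and the Cauchy–Schwarz inequality then gives $(\mathbf 1^{\top}c)^2\le(|I|-1)|c|^2$. Equivalently, $|c|^2\le|I|\,|\Pi c|^2$.

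Thus $|I|M'^{\top}M'-C^{\top}C$ is positive semidefinite. The matrix square root preserves the semidefinite order (Ref. 13, Chapter V), so (7) yields

$$\tfrac12\,\bar y^{\top}[C]\bar y\le\sqrt{|I|}\,\Delta(\Pi A_{IJ},\Pi B_{IJ}).$$

The same argument, transposed, yields

$$\tfrac12\,\bar x^{\top}[C^{\top}]\bar x\le\sqrt{|J|}\,\Delta(A_{IJ}\Pi,B_{IJ}\Pi).$$

Finally, applying $|ab|\le(a^2+b^2)/2$ to each term of a singular value decomposition of $C$ gives

$$|\bar x^{\top}C\bar y|\le\tfrac12\,\bar y^{\top}[C]\bar y+\tfrac12\,\bar x^{\top}[C^{\top}]\bar x.$$

This proves (6).

*(b) Two optimal pairs of the same matrix.* Let $(x,y)$ and $(\bar x,\bar y)$ be optimal in $A$. Let $I$ be the union of the supports of $x$ and $\bar x$, and $J$ that of $y$ and $\bar y$. We show that, for every $B$,

$$|\bar x^{\top}B\bar y-x^{\top}By|\le D_{IJ}(A,B). \tag{8}$$

Optimal strategies are interchangeable, so both pairs satisfy (5). Put $\eta=\bar x-x$ and $M=\Pi A_{IJ}$. Then $\Pi\eta=\eta$, $\eta^{\top}M=0$, and $M\bar y=0$. If $\eta\ne0$, then $|\eta|^2\le2\le|I|$. Hence both matrices

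$$M^\circ\pm\eta\bar y^{\top}/\sqrt{|I|}$$

have spectral norm at most one. Taking their inner products with $\Pi B_{IJ}$ gives

$$|(\bar x-x)^{\top}B\bar y|\le\sqrt{|I|}\,\Delta(\Pi A_{IJ},\Pi B_{IJ}).$$

In the same way, $|x^{\top}B(\bar y-y)|$ is at most the other term of $D_{IJ}(A,B)$. Adding the two bounds gives (8).

*(c) Convexity.* Fix $A$ and an optimal pair $(x,y)$. There are finitely many types, and each defines a closed set. So, if $B$ is close enough to $A$, every type of $B$ is also a type of $A$. Adding (6) and (8), which may involve different index sets, proves (4) for such $B$.

Consequently, each of the continuous functions $h\pm\operatorname{val}$ has, at every point, a local affine minorant that is exact at that point. Such a function is convex. Otherwise it exceeds its chord on some segment, and there is a last point at which the excess is greatest. The local minorant of the excess at this interior point must have slope zero. The excess is then equally great just beyond the point, a contradiction.

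A local supporting function of a convex function supports it globally, so (4) holds for all $B$.

Lastly, $h$ is a seminorm. If $A$ has at most $n$ rows and $n$ columns, each trace norm in $h(A)$ is at most $n^{3/2}\|A\|$, and there are fewer than $4^n$ pairs $(I,J)$. Thus $h(A)\le4n^24^n\|A\|$. Since $\|G_i(V)-G_i(W)\|\le\beta\|V-W\|$, the bound on the size follows. ∎

### 3.2. A Lower Bound

**Theorem 2.** There is an absolute constant $R$ with the following property. For every integer $d\ge1$ and every $0<\beta<1$, there is a two-state game with discount factor $\beta$ and at most $75Rd$ alternatives per player in each state, in which every correction of $T_1$ has size at least

$$\frac{\beta\,2^d}{16(d+1)^2}.$$

The game is built in $d$ stages. Each stage adds a bounded number of alternatives and replaces the graph of the value by 72 copies, with slopes divided by only 36. The maps used for this purpose are similarities of a Heisenberg group. Their use was suggested by the vertical curves of dimension greater than two of Antonelli and Young (Ref. 14), and the splitting of strategies in part (c) is modeled on disjunctive programming (Ref. 15). No result of those papers is needed.

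**Proof.** *(a) A skew form.* Let $\Sigma$ be the $72\times72$ matrix with entries $\operatorname{sgn}(c-c')$, and let $e_1,\dots,e_{72}$ be the unit vectors. For $a=(\xi,\zeta)\in\mathbb R^{72}\times\mathbb R$, put $\mu(a)=\mathbf 1^{\top}\xi$. Define a skew-symmetric bilinear form and 72 linear maps by

$$\omega(a,\bar a)=\xi^{\top}\Sigma\bar\xi+\zeta\mu(\bar a)-\bar\zeta\mu(a),$$

$$S_ca=\left(\frac{5\mu(a)e_c+\xi}{6},\ \frac{\zeta-5\xi^{\top}\Sigma e_c}{36}\right),\qquad c=1,\dots,72.$$

Each $S_c$ preserves $\mu$. When $\omega(S_ca,S_c\bar a)$ is expanded, the terms containing $e_c$ cancel because $\Sigma^{\top}=-\Sigma$. Hence, for all $a,\bar a$,

$$\omega(S_ca,S_c\bar a)=\omega(a,\bar a)/36. \tag{9}$$

Let $P_0$ be the polytope on which $\xi$ is a probability vector and $|\zeta|\le1/6$. On $P_0\times P_0$ we have $|\omega|\le2$. Each $S_c$ maps $P_0$ into itself, since $(1/6+5)/36<1/6$. For $a,\bar a\in P_0$ and $c\ne c'$,

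$$\operatorname{sgn}(c-c')\,\omega(S_ca,S_{c'}\bar a)\ge\frac{25}{36}-\frac{11}{36}-\frac13=\frac1{18}. \tag{10}$$

*(b) A self-similar payoff.* Let $P=P_0\times[-73,73]^{73}$, with points $z=(a,b)$. For a real parameter $t$ and a small constant $\theta>0$, put

$$\Omega_t(z,\bar z)=t\,\omega(a,\bar a)-\tfrac12\omega(b,\bar a)-\tfrac12\omega(a,\bar b),$$

$$F_cz=\big(S_ca,\ S_c(ca+\theta b)\big),\qquad \gamma=\theta/36.$$

The form $\Omega_t$ is bilinear and skew-symmetric, and

$$\begin{aligned}\Omega_{c+\theta s}(F_cz,F_{c'}\bar z)={}&\tfrac12(c-c')\,\omega(S_ca,S_{c'}\bar a)\\&+\theta\big\{s\,\omega(S_ca,S_{c'}\bar a)-\tfrac12\omega(S_cb,S_{c'}\bar a)-\tfrac12\omega(S_ca,S_{c'}\bar b)\big\}.\end{aligned}$$

Let $z,\bar z\in P$ and $|s|\le73$. If $c'=c$, this expression equals $\gamma\Omega_s(z,\bar z)$, by (9). If $c'\ne c$, its first term is at least $1/36$, by (10), and the quantity in braces is bounded independently of $\theta$. Also, $\|cS_ca\|\le72$. We can therefore fix $\theta<1/146$ so small that $F_cP\subset P$ and

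$$\Omega_{c+\theta s}(F_cz,F_{c'}\bar z)\ge\gamma\,\Omega_s(z,\bar z)$$

for all $c,c'$ and all such $z,\bar z,s$.

Let $z_1,\dots,z_R$ be the vertices of $P$; this defines $R$. Let $M(t)$ be the matrix with entries $\Omega_t(z_u,z_v)$. Choose stochastic matrices $Q_c$ with $F_cz_u=\sum_v(Q_c)_{uv}z_v$. By bilinearity and skew symmetry, for all $c,c'$ and $|s|\le73$,

$$Q_{c'}M(c+\theta s)Q_c^{\top}\ \le\ \gamma M(s)\ \le\ Q_cM(c+\theta s)Q_{c'}^{\top}. \tag{11}$$

*(c) Strategy sets.* Choose probability vectors $x^0,y^+,y^-$ on the vertices of $P$, with barycenters $((e_1,0),0)$, $((e_1,1/6),0)$, and $((e_1,-1/6),0)$, respectively. Let $X_0=\{x^0\}$, and let $Y_0$ be the segment joining $y^+$ and $y^-$. Define

$$X_j=\Big\{\sum_cQ_c^{\top}x_c:\ x_c\in\mathbb R^R,\ x_c\ge0,\ \sum_cx_c\in X_{j-1}\Big\},$$

and define $Y_j$ from $Y_{j-1}$ in the same way. These are polytopes of probability vectors. Let $w_j(t)$ be the value of the game with payoff $x^{\top}M(t)y$ on $X_j\times Y_j$. Then $w_0(t)=-|t|/6$, and we claim that

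$$w_j(c+\theta s)=\gamma\,w_{j-1}(s),\qquad |s|\le73. \tag{12}$$

Let $x\in X_{j-1}$ be optimal at parameter $s$. At parameter $c+\theta s$, let Player I use $Q_c^{\top}x\in X_j$. By the right inequality in (11), his payoff against any $\sum_{c'}Q_{c'}^{\top}y_{c'}\in Y_j$ is at least

$$\gamma\,x^{\top}M(s)\sum_{c'}y_{c'}\ge\gamma\,w_{j-1}(s).$$

The left inequality gives the corresponding guarantee for Player II, which proves (12).

The maps $s\mapsto c+\theta s$ send $[-73,73]$ onto disjoint subintervals of itself. Iterating (12), we obtain a set $\mathcal T$ of $72^d$ points $t$ such that the intervals $[t-\theta^d,t+\theta^d]$ are disjoint and

$$w_d(t)=0,\qquad w_d(t\pm\theta^d)=-\gamma^d/6.$$

For a function $\varphi$ of one variable, put

$$\mathcal S(\varphi)=\sum_{t\in\mathcal T}\frac{\varphi(t+\theta^d)-2\varphi(t)+\varphi(t-\theta^d)}{\theta^d}.$$

Then $\mathcal S(w_d)=-2^d/3$. On the other hand, the successive chord slopes of a convex function are nondecreasing. So $\mathcal S(\varphi)\ge0$ if $\varphi$ is convex, and $\mathcal S(\varphi)\le2\ell$ if it also has Lipschitz constant $\ell$.

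*(d) Reduction to a matrix game.* Introduce a nonnegative scalar $\alpha$ and nonnegative vectors $x_{j,c}\in\mathbb R^R$, $1\le j\le d$, subject to the $Rd$ homogeneous equations

$$\sum_cx_{1,c}=\alpha x^0,\qquad \sum_cx_{j+1,c}=\sum_cQ_c^{\top}x_{j,c}\quad(1\le j<d).$$

For each $j$, these equations force the entries of the $x_{j,c}$ to sum to $\alpha$. If all the variables together form a probability vector $\hat x$, then $\alpha=1/(d+1)$, and $(d+1)\sum_cQ_c^{\top}x_{d,c}$ ranges over $X_d$. Describe $Y_d$ in the same way by a probability vector $\hat y$, using two scalars as the weights of $y^+$ and $y^-$.

Writing each equation as two inequalities, we obtain

$$w_d(t)=\max_{\hat x^{\top}B\ge0}\ \min_{C\hat y\le0}\ \hat x^{\top}(A_0+tE_0)\hat y,$$

where $\hat x,\hat y$ are probability vectors, $B$ has $2Rd$ columns, and $C$ has $2Rd$ rows. Each nonzero entry of $E_0$ is $(d+1)^2$ times an average of values of $\omega$ on $P_0\times P_0$. Hence $\|E_0\|\le m$, where $m=2(d+1)^2$.

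For $\lambda>0$, define $A$ and $E$ by

$$A+tE=\begin{pmatrix}A_0+tE_0&\lambda B+\mathbf 1\mathbf 1^{\top}\\ \lambda C-\mathbf 1\mathbf 1^{\top}&0\end{pmatrix}.$$

This matrix has at most $2+74Rd\le75Rd$ rows and at most as many columns. If $|w_d(t)|\le1$, its value tends to $w_d(t)$ as $\lambda\to\infty$. To see this, take an optimal $\hat x$. Linear programming duality gives $\pi\ge0$ with

$$\hat x^{\top}(A_0+tE_0)+\pi^{\top}C\ge w_d(t)\mathbf 1^{\top}.$$

The mixed strategy proportional to $(\hat x,\pi/\lambda)$ earns at least $w_d(t)-o(1)$ against the first group of columns and at least $1-o(1)$ against the second. The argument for Player II is symmetric.

The sum $\mathcal S$ involves finitely many points, at all of which $|w_d|\le1$. We can thus fix $\lambda$ so that $w(t)=\operatorname{val}(A+tE)$ satisfies $\mathcal S(w)\le-2^d/4$.

*(e) The stochastic game.* Let state 2 be absorbing, with one alternative for each player and reward zero. In state 1, put

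$$q_1^{kl}=A_{kl}+\|A\|,\qquad p_{11}^{kl}=\tfrac12(1+E_{kl}/m),\qquad p_{12}^{kl}=\tfrac12(1-E_{kl}/m).$$

Along the line $V(t)=(mt/\beta)(1,-1)$, we have $T_1(V(t))=w(t)+\|A\|$. Let $f$ be a correction of finite size $\ell$, and put $\varphi(t)=f(V(t))$. Both $\varphi$ and $\varphi+w$ are convex, so

$$2^d/4\le-\mathcal S(w)\le\mathcal S(\varphi)\le2\ell m/\beta.$$

This is the stated bound. ∎

Taking $d=\lfloor n/(75R)\rfloor$, we see from Theorems 1 and 2 that the size required in the worst case is $\beta\,2^{\Theta(n)}$ as $n\to\infty$.

## 4. A Monotone Algorithm

A correction must serve at all vectors at once. An algorithm needs less: a lower bound for $T$ that is valid between the current vector and $V^*$. Algorithm I, with Player I fixed, obtains such a bound by forbidding him to leave his current strategy. Algorithm III below lets him leave it, but evaluates the change with the old values and charges a penalty proportional to a bound on the current error.

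Freezing one player's influence on the transitions is used by Vrieze, Tijs, Raghavan, and Filar (Ref. 16) for switching-control games. A similar linearization, with one unknown value and no penalty, is used by Crouzeix, Ferland, and Schaible (Ref. 17) for fractional programs. The penalty makes our step an inner approximation, in the spirit of Marks and Wright (Ref. 18).

### 4.1. Algorithm III

Begin with $V^{(0)}=0$ and $r=0$.

*Step (1).* Put $V=V^{(r)}$. Solve the $N$ games $G_i(V)$ to obtain $T(V)$ and any optimal strategies $x_i,y_i$. Put

$$\delta=\|T(V)-V\|/(1-\beta).$$

If $\delta=0$, stop: $V=V^*$, and $x,y$ are optimal.

*Step (2).* Maximize $\sum_iW_i$ over $W\in\mathbb R^N$, probability vectors $u_i$, and numbers $s_i^k$, subject to $s_i^k\ge0$, $s_i^k\ge x_i^k-u_i^k$, and, for all $i$ and $l$,

$$W_i\le\sum_ku_i^kG_i^{kl}(V)+\beta\sum_{k,j}x_i^kp_{ij}^{kl}(W_j-V_j)-\beta\delta\sum_ks_i^k. \tag{13}$$

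*Step (3).* Take $V^{(r+1)}=W$ and $u^{(r+1)}=u$ from an optimal solution. Increase $r$ by one and return to Step (1).

To state the rate, let $\operatorname{dist}(u_i,x_i)=\frac12\sum_k|u_i^k-x_i^k|$. Hoffman's theorem (Ref. 19) says that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant, depending only on the system, times the largest violation. Apply it to the systems defining the sets $X_i^*$ of optimal strategies of Player I in $G_i(V^*)$. It gives a finite $H$ such that, for every state $i$ and every mixed strategy $x_i$,

$$\operatorname{dist}(X_i^*,x_i)\le H\Big(V_i^*-\min_l\big(x_i^{\top}G_i(V^*)\big)_l\Big). \tag{14}$$

The algorithm does not use $H$.

**Theorem 3.** For every game of Section 2 and every choice of optimal solutions in Steps (1) and (2), the algorithm is well defined and has the following properties.

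(i) The chain (1) holds, and the stationary strategy $u^{(r+1)}$ guarantees Player I at least $V^{(r+1)}$.

(ii) $V^{(r+1)}$ is at least the payoff guaranteed by $x$, which is the result of one step of Algorithm I from $V^{(r)}$ with Player I fixed at $x$.

(iii) The errors $\varepsilon_r=\|V^*-V^{(r)}\|$ satisfy

$$\varepsilon_{r+1}\le\min\left\{\beta\varepsilon_r,\ \frac{2\beta^2H}{(1-\beta)^2}\,\varepsilon_r^2\right\}.$$

**Proof.** Since the rewards are nonnegative, $V^{(0)}\le T(V^{(0)})$. Suppose inductively that $V=V^{(r)}$ satisfies $V\le T(V)$. By (2) and (3),

$$V\le T(V)\le V^*\le V+\delta\mathbf 1. \tag{15}$$

Define

$$\Phi_i(u_i,W)=\min_l\Big(u_i^{\top}G_i(V)+x_i^{\top}\big(G_i(W)-G_i(V)\big)\Big)_l-\beta\delta\operatorname{dist}(u_i,x_i),$$

and let $U_i(W)$ be its maximum over probability vectors $u_i$. The operator $U$ preserves order and satisfies $U(W+c\mathbf 1)=U(W)+\beta c\mathbf 1$.

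The least feasible value of $\sum_ks_i^k$ is $\operatorname{dist}(u_i,x_i)$. So a vector $W$ is feasible in Step (2) exactly when $W\le U(W)$. By (2), the program has a unique optimal $W$, namely the fixed point $V'$ of $U$. In any optimal solution, $\Phi_i(u_i,V')=V_i'$.

Suppose that $V\le W\le V+\delta\mathbf 1$. The entries of $G_i(W)-G_i(V)$ then lie in $[0,\beta\delta]$. Hence each entry of $(u_i-x_i)^{\top}(G_i(W)-G_i(V))$ has absolute value at most $\beta\delta\operatorname{dist}(u_i,x_i)$. It follows that, for every probability vector $u_i$,

$$0\le\min_l\big(u_i^{\top}G_i(W)\big)_l-\Phi_i(u_i,W)\le2\beta\delta\operatorname{dist}(u_i,x_i). \tag{16}$$

In particular, $U(W)\le T(W)$ for such $W$. By (15), this gives $U(V^*)\le V^*$. Taking $u_i=x_i$ also gives $U(V)=T(V)\ge V$. Applying (2) to $U$, we obtain

$$T(V)\le V'\le V^*. \tag{17}$$

Thus (16) applies with $W=V'$, and the optimal $u$ satisfies $(u_i^{\top}G_i(V'))_l\ge V_i'$ for all $i$ and $l$. It follows that $V'\le T(V')$, which completes the induction. Applying (2) to Player II's Markovian decision process against $u$ shows that $u$ guarantees $V'$. This proves (i).

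For every $W$, we have $U_i(W)\ge\Phi_i(x_i,W)=\min_l(x_i^{\top}G_i(W))_l$. The payoff $v$ guaranteed by $x$ is the fixed point of the operator on the right. Hence $v\le U(v)$, and so $v\le V'$. This proves (ii).

By (17), $\varepsilon_{r+1}\le\|V^*-T(V)\|\le\beta\varepsilon_r$. For the quadratic bound, note that

$$\min_l\big(x_i^{\top}G_i(V^*)\big)_l\ge\min_l\big(x_i^{\top}G_i(V)\big)_l=T_i(V)\ge V_i^*-\beta\varepsilon_r.$$

By (14), some $u_i\in X_i^*$ has $\operatorname{dist}(u_i,x_i)\le H\beta\varepsilon_r$. Also, $\delta\le\varepsilon_r/(1-\beta)$, by (15). Substituting this $u_i$ and $W=V^*$ in (16) gives

$$0\le V_i^*-U_i(V^*)\le2\beta^2H\varepsilon_r^2/(1-\beta).$$

Applying (3) to $U$ at $W=V^*$ completes the proof. ∎

Player II has a guarantee as well. Each entry of $G_i(V+\delta\mathbf 1)y_i$ is at most $T_i(V)+\beta\delta\le V_i+\delta$, so the strategy $y$ of Step (1) concedes at most $V+\delta\mathbf 1$.

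## 5. Comparison with the Earlier Algorithms

All three algorithms solve $N$ matrix games per iteration. In addition, Algorithm II solves a linear system. Algorithm I solves a Markovian decision process, which can be written as a linear program with $N$ variables and $\sum_iL_i$ constraints. Algorithm III enlarges this program by $2\sum_iK_i$ nonnegative variables and $N+\sum_iK_i$ constraints.

### 5.1. An Example

Let $\beta=1/2$, and let state 2 be absorbing with reward zero. In state 1, the reward matrix is the $2\times2$ identity. The pair $(1,1)$ keeps the play in state 1, and every other pair moves it to state 2. Writing $V$ for $V_1$, we have

$$G_1(V)=\begin{pmatrix}1+V/2&0\\0&1\end{pmatrix},\qquad T(V)=\frac{2+V}{4+V},\qquad V^*=\frac{\sqrt{17}-3}{2}.$$

Put $\rho=T(V)-V$ and $\tau=T'(V)=2/(4+V)^2$. Starting from zero, Algorithm I (with Player I fixed), Algorithm II, and Algorithm III replace $V$ by

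$$V+\rho,\qquad V+\frac{\rho}{1-\tau},\qquad V+\frac{\rho}{1-(1-\rho)\tau},$$

respectively. For the last formula, $\beta\delta=\rho$, and the two constraints (13) in state 1 are balanced by moving probability $\tau(W-V)$ to the second row. Table 1 is obtained from these recursions.

**Table 1.** Signed errors $V^*-V^{(r)}$.

| Iteration $r$ | Algorithm I | Algorithm II | Algorithm III |
|---|---|---|---|
| 1 | $6.2\times10^{-2}$ | $-9.9\times10^{-3}$ | $2.8\times10^{-2}$ |
| 2 | $6.0\times10^{-3}$ | $-2.3\times10^{-6}$ | $5.9\times10^{-5}$ |
| 3 | $5.8\times10^{-4}$ | $-1.2\times10^{-13}$ | $2.5\times10^{-10}$ |

Algorithm I converges only linearly, with ratio $T'(V^*)\approx0.096$. Algorithm II violates (1) at once, since $V^{(1)}=4/7>V^*$. Without its penalty term, Algorithm III would take the same first step, so the penalty cannot be omitted.

## 6. Discussion and Conclusions

Joint control of the transitions changes Shapley's operator in a measurable way. When only one player controls the transitions in each state, a correction of size $\beta$ suffices. Under joint control, the worst case requires size $\beta\,2^{\Theta(n)}$, already with two states, and trace norms of centered submatrices provide a correction of this order. The bases of the exponentials in Theorems 1 and 2 are far apart, and the best base is not determined here.

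The monotonicity claimed for Algorithm II can nevertheless be combined with quadratic convergence in every finite discounted zero-sum game, at the cost of one linear program per iteration. The constant $H$ can be large for nearly degenerate games, in which case the geometric bound is the stronger one in the early iterations. No running times have been measured, and a computational study of Algorithm III remains to be made.
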